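\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}

\title{An optimal two-sample test based on the eigenvalues of positive definite matrices and the price of orthogonal invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests built on the orthogonally invariant Hankel transform see each matrix only through its eigenvalues. We determine how much power any such test can have. For two samples of $n$ Wishart matrices of dimension $m$ with $k$ degrees of freedom, the smallest detectable distance between the logarithmic spectra of the scale matrices is of order
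$k^{-1/2}\{1+m/\log(2mn)\}\,n^{-1/(2m)}$.
This holds uniformly in $m$, $k$ and $n$, under a mild lower bound on $n$ and with no restriction on the scale matrices. For $k=2m$ it calls for $e^{\Theta(\sqrt m)}$ matrices, although $O(m)$ suffice when eigenvectors are used. The rate is attained by a new integral-type test, which needs no special functions and only a fourth moment condition. We also bound the Fisher information of the eigenvalues from both sides at every spectrum, and show that in fixed dimension the Hankel test is locally rate-optimal among eigenvalue tests.
\end{abstract}

\section{Introduction}\label{sec:intro}

Samples whose elements are positive definite matrices are common in medical imaging \cite{moakher} and in finance \cite{dellaportas}, where a covariance matrix may be computed for every trading day. It is often desirable to compare two such samples without reference to a basis.

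Hadjicosta and Richards \cite{HR} used an orthogonally invariant Hankel transform to test the fit of a Wishart law. Luki\'c and Milo\v{s}evi\'c \cite{LM} turned it into a two-sample test of the hypothesis that $X\overset{d}{=}P'YP$ for some orthogonal $P$. A kernel test of plain equality of laws is given in \cite{ouimet}. The simulations in \cite{LM} show a loss of power between dimensions two and three, and higher dimensions were left open because the statistic is costly to evaluate. This raises two questions: how fast does power decay with dimension, and would a better statistic prevent it?

Much more is known about the eigenvalues of a single covariance matrix. See \cite{anderson,sheena} for fixed dimension and many degrees of freedom, \cite{karoui,KV} for growing dimension, and \cite{BST,FOW,PSTW} for recent progress on the quantum analogue. These results do not describe what is gained from many spectra, each with limited degrees of freedom. That problem is closer to orbit recovery \cite{bandeira,fan} and to finite mixtures \cite{HK,WY}. In particular, the exponent $1/(2m)$ is known in the deconvolution of a fixed number $m$ of equally weighted atoms \cite{HMLM}. We are not aware of a corresponding result for Wishart spectra, or of one that is uniform in the dimension.

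We need some notation. Let $[m]=\{1,\dots,m\}$ and $k^{\underline j}=k(k-1)\cdots(k-j+1)$. We write $e_j$ for the $j$th elementary symmetric function of a vector, or of the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of a matrix. For a known integer $k\ge m$, the Wishart law $W_m(k,\Sigma)$ is the law of $\sum_{t\le k}Z_tZ_t'$ with independent $Z_t\sim N_m(0,\Sigma)$. The laws $W_m(k,\Sigma_1)$ and $W_m(k,\Sigma_2)$ satisfy the hypothesis of \cite{LM} exactly when
\[
\rho(\Sigma_1,\Sigma_2)=\Big(\sum_{a=1}^m\log^2\frac{\lambda_a(\Sigma_1)}{\lambda_a(\Sigma_2)}\Big)^{1/2}
\]
vanishes. The sample sizes are $n_1,n_2$, and $n=\min(n_1,n_2)$. We fix $\alpha\in(0,\frac12)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line.

\begin{definition}
A test, possibly randomized, is \emph{spectral} if it depends on the data only through the eigenvalues of the individual matrices.
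\end{definition}

\begin{definition}
For independent samples from $W_m(k,\Sigma_1)$ and $W_m(k,\Sigma_2)$, the \emph{separation radius} $\rho^*$ is the infimum of those $\varepsilon$ for which some spectral test rejects with probability at most $\alpha$ whenever $\rho(\Sigma_1,\Sigma_2)=0$, and with probability at least $1-\alpha$ whenever $\rho(\Sigma_1,\Sigma_2)\ge\varepsilon$.
\end{definition}

The Hankel test is spectral, because the Bessel kernel $J_\nu(T,X)$ depends on $X$ only through its eigenvalues. For the same reason, the uniqueness statement in \cite[Theorem 2]{LM} cannot hold for arbitrary laws. If $X\sim W_m(k,\Sigma)$ with nonscalar $\Sigma$, and $H$ is an independent Haar orthogonal matrix, then $X$ and $H'XH$ have the same invariant transform, but only the latter has a scalar mean. Within the Wishart family this difficulty does not arise, since $Ee_j(X)=k^{\underline j}e_j(\Sigma)$.

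The radius $\rho^*$ has a second meaning. Suppose that the scale matrix keeps its spectrum within each sample, while its eigenvectors change arbitrarily from one observation to the next. Averaging any test over independent Haar conjugations of the observations gives a spectral test with the same guarantees. In that model $\rho^*$ is therefore the minimax radius over \emph{all} tests.

Our main result, Theorem \ref{thm:minimax}, is that $\rho^*$ has the order of
\begin{equation}\label{rate}
\varrho(m,k,n)=\frac1{\sqrt k}\Big(1+\frac{m}{\log(2mn)}\Big)\,n^{-1/(2m)}.
\end{equation}
The case $n=1$ is the testing version of the single-matrix problem mentioned above. Our concern is the dependence on $n$, which is logarithmic until $n$ is exponential in $m$, and is a power $1/(2m)$ afterwards. Behind \eqref{rate} lies a statement valid at every spectrum, Theorem \ref{thm:info}: the averaged characteristic polynomial is as informative as all the eigenvalues, up to a factor $\binom{m+1}{2}$ and a shift of $2m$ in the degrees of freedom.

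Several ingredients are borrowed. Unbiased estimation of determinants is classical \cite{vdv}, expected characteristic polynomials are the subject of finite free probability \cite{MSS}, and second moments of Wishart minors were found in \cite{DMO}. Cyclic products were used as estimators in \cite{LNW,KV}; here they serve as scores. Band-limited smoothing and moment matching at Chebyshev nodes also appear in \cite{KV}.

Section \ref{sec:stat} defines the statistic and Section \ref{sec:finite} bounds its error probabilities. Section \ref{sec:info} treats the Fisher information. Section \ref{sec:power} proves optimality and returns to the Hankel test, and Section \ref{sec:examples} gives two examples.

\section{Test statistic}\label{sec:stat}

The test is valid beyond the Wishart family. Let $X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2}$ be independent, each of the form $\Sigma^{1/2}\Gamma\Gamma'\Sigma^{1/2}$. Here $\Sigma>0$, and $\Gamma$ is an $m\times k$ matrix with independent columns $\gamma_t$ such that
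\begin{equation}\label{model}
E\gamma_t\gamma_t'=\Id,\qquad \Var(\gamma_t'T\gamma_t)\le2\kappa\tr T^2\quad\text{for all symmetric }T,
\end{equation}
with a known $\kappa\ge1$. Both $\Sigma$ and the law of $\Gamma$ may vary between observations, but $\Sigma$ has the spectrum of $\Sigma_1$ in the first sample and that of $\Sigma_2$ in the second. We test
\[
H_0:\ \rho(\Sigma_1,\Sigma_2)=0.
\]
Wishart matrices have $\kappa=1$. Independent standardized entries with fourth moments at most $b$ give $\kappa=\max\{1,(b-1)/2\}$.

In place of the Hankel transform we use $\chi_\Sigma(x)=\det(\Id-x\Sigma)$ and its empirical counterpart
\[
\hat\chi_X(x)=\frac1{n_1}\sum_{i=1}^{n_1}\sum_{j=0}^m(-x)^j\,\frac{e_j(X_i)}{k^{\underline j}},
\]
with $\hat\chi_Y$ defined likewise. Fix an angle $\theta\in(0,\pi/2]$. Let $\phi_\Sigma(r)$, $\hat\phi_X(r)$ and $\hat\phi_Y(r)$ be the arguments of these three polynomials at $x=re^{i\theta}$, chosen continuous in $r\ge0$ and equal to zero at $r=0$. The statistic is
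\[
D_{n_1,n_2}=\|\hat\phi_X-\hat\phi_Y\|^2,\qquad \|f\|^2=\int_0^\infty|f(r)|^2\,\frac{dr}{r}.
\]
If an empirical polynomial vanishes on the ray, any norm involving its argument is taken to be infinite. Evaluating $D_{n_1,n_2}$ requires one characteristic polynomial per observation and one univariate integral.

It remains to choose the angle and the critical value. Put
\[
\Xi(q)=\sum_{j=1}^m j^2(j+1)q^j,\qquad C_0=\frac{384\pi}{\alpha},
\]
and fix $A=A(\alpha)$ so large that $C_0\sum_{j\ge1}j^2(j+1)(e/A^2)^j\le1$. Define $\theta$ and $\delta$ by
\begin{equation}\label{tuning}
\sin\theta=\min\Big\{1,\ A\sqrt{\frac{\kappa m}{k}}\;n^{-1/(2m)}\Big\},\qquad
\delta=\frac{C_0}{n}\,\Xi\Big(\frac{\kappa m}{k\sin^2\theta}\Big).
\end{equation}
We reject $H_0$ when $D_{n_1,n_2}>\theta\delta/4$.

\section{Finite-sample properties of the test}\label{sec:finite}

Throughout this section we assume
\begin{equation}\label{cond}
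k\ge\kappa m,\qquad n\ge C_0\,\ell\;\Xi(\kappa m/k),
\end{equation}
where $\ell=4$ for Wishart data and $\ell=(\log_2 4m)^2$ in general. Then
\begin{equation}\label{delta}
\delta\le1,\qquad \Lambda:=\log(2m/\delta)\ge c\min\{m,\log(2mn)\}.
\end{equation}
Indeed, suppose first that the minimum in \eqref{tuning} is its second entry, and let $n_*=\min(n,e^m)$. Then $\delta=C_0\sum_{j\le m} j^2(j+1)A^{-2j}n^{j/m-1}$. Since $n^{j/m-1}\le n_*^{j/m-1}\le e^j/n_*$, we get $\delta\le1/n_*$, which gives \eqref{delta}. Otherwise $\theta=\pi/2$, and \eqref{cond} gives $\delta\le\min\{1,2C_0m^4/n\}$. Hence $\Lambda\ge\max\{\log 2m,\log(n/(C_0m^3))\}\ge c\log(2mn)$.

Condition \eqref{model} is invariant under rotations of $\gamma_t$, so for each observation we may take $\Sigma=\diag(\lambda)$. Let $G=\Gamma\Gamma'$, and let $G_S$ be its principal submatrix on $S\subset[m]$. For $I\subset[m]$ define
\[
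M_S=\frac{\det G_S}{k^{\underline{|S|}}},\qquad \xi_I=\sum_{S\subset I}(-1)^{|I\setminus S|}M_S,\qquad
w_a(x)=\frac{-x\lambda_a}{1-x\lambda_a},\qquad w_I=\prod_{a\in I}w_a .
\]
Thus $M_S=\sum_{I\subset S}\xi_I$ and $\xi_\emptyset=1$. Finally, put
\[
v_j=v_j(k)=(j+1)\Big/\binom kj .
\]

\begin{lemma}\label{lem:expansion}
For a single observation, $\hat\chi/\chi_\Sigma=\sum_I\xi_Iw_I$. For $I\ne\emptyset$ we have $E\xi_I=0$, and for all complex $c_I$,
\begin{equation}\label{bessel}
E\Big|\sum_{I\ne\emptyset}c_I\xi_I\Big|^2\le\sum_{I\ne\emptyset}\kappa^{|I|}v_{|I|}|c_I|^2 .
\end{equation}
For Wishart data the $\xi_I$ are orthogonal, $E\xi_I^2=v_{|I|}$, and $M_S$ is a martingale along any increasing chain of sets.
\end{lemma}

\begin{proof}
Since $e_j$ is the sum of the principal minors of order $j$,
\[
\hat\chi(x)=\sum_S M_S\prod_{a\in S}(-x\lambda_a)=\sum_I\xi_I\prod_{a\in I}(-x\lambda_a)\prod_{a\notin I}(1-x\lambda_a),
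\]
which is the first claim.

In the Wishart case the rows $g_a$ of $\Gamma$ are independent standard normal vectors. Adding an index $a$ to $S$ multiplies $\det G_S$ by the squared distance from $g_a$ to the span of the rows in $S$. Given those rows, this factor is chi-squared with $k-|S|$ degrees of freedom. Hence
\[
E(M_S\mid g_a,\ a\in I)=M_{S\cap I},\qquad EM_{[j]}^2=\binom{k+2}{j}\Big/\binom kj .
\]
The first identity gives the martingale property. It also shows that the $\xi_I$ are the Hoeffding components of $M_{[m]}$, so they are orthogonal. Their second moments are determined by $\sum_i\binom ji E\xi_{[i]}^2=EM_{[j]}^2$. The numbers $v_i$ solve this triangular system, because
$\binom kj\binom ji/\binom ki=\binom{k-i}{j-i}$ and $\sum_i(i+1)\binom{k-i}{j-i}=\binom{k+2}{j}$.

In general, multilinearity in the rows shows that $M_S$ is the average of $\det(\Gamma_{a,t(a)}\Gamma_{b,t(a)})_{a,b\in S}$ over all injections $t:S\to[k]$. Put $\zeta^t=\gamma_t\gamma_t'-\Id$. Expanding in principal minors, we see that $\xi_I$ is the average of $\det(\zeta^{t(a)}_{ab})_{a,b\in I}$ over all injections $t:I\to[k]$. Thus $\sum_{|I|=j}c_I\xi_I$ is a sum, over $j$-element sets $\mathcal T\subset[k]$, of multilinear forms in $(\zeta^t)_{t\in\mathcal T}$. These forms are centered, and forms with different $\mathcal T$ are orthogonal. The second moment of each is a quadratic form given by the tensor product of the covariance operators of the $\zeta^t$, $t\in\mathcal T$. By \eqref{model}, that product is at most $\kappa^j$ times its Gaussian value. This proves \eqref{bessel}.
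\end{proof}

\begin{lemma}\label{lem:conc}
We have $P(\|\hat\phi_X-\phi_{\Sigma_1}\|^2>\theta\delta/16)\le\alpha/2$, and the same holds for the second sample.
\end{lemma}

\begin{proof}
A bar denotes an average over the sample. Let $R=\hat\chi_X/\chi_{\Sigma_1}=\sum_I\bar\xi_Iw_I$, $s=\sin\theta$ and $\eta=\delta/C_0$. The $\bar\xi_I$ satisfy \eqref{bessel} with an extra factor $1/n$. We also use $\binom mjv_j\le(j+1)(m/k)^j$.

We first control $R$ on the negative axis. The numbers $w_a(-r)$ lie in $[0,1)$ and increase with $r$. Take independent uniform variables $\omega_a$ on $[0,1]$, and let $S(r)=\{a:\omega_a\le w_a(-r)\}$. Then $R(-r)=E_\omega\bar M_{S(r)}$. For fixed $\omega$, the sets $S(r)$ are initial segments of one ordering of $[m]$, which we may relabel as the natural one. For $i<j$,
\[
E(\bar M_{[j]}-\bar M_{[i]})^2\le\sum_{i<l\le j}b_l,\qquad b_l=\frac1n\sum_{\max I=l}\kappa^{|I|}v_{|I|}.
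\]
Such increments satisfy $E\max_j(\bar M_{[j]}-1)^2\le\ell\sum_l b_l$. This is the Rademacher--Menshov inequality \cite{serfling} in general, and Doob's inequality in the Wishart case. By Jensen's inequality and \eqref{cond},
\begin{equation}\label{neg}
E\sup_r|R(-r)-1|^2\le \ell\,\Xi(\kappa m/k)/n\le1/C_0 .
\end{equation}

Next let $\Delta(r)=R(re^{i\theta})-R(-r)$, and let $\partial=r\,d/dr$. Up to a dilation of $r$, which preserves $\|\cdot\|$, the functions $w_a(re^{i\theta})$ and $w_a(-r)$ are
\[
f(r)=1-\frac1{1-re^{i\theta}},\qquad f_0(r)=1-\frac1{1+r}.
\]
We have $|1-re^{i\theta}|\ge s\max(1,r)$ and $\int_0^\infty|1-re^{i\theta}|^{-2}dr\le\pi/s$. It follows that $|f|,|f_0|\le1/s$ and
\[
\|f-f_0\|^2\le\int_0^\infty\frac{4r\,dr}{(1+r)^2|1-re^{i\theta}|^2}\le\frac\pi s,\qquad
\|\partial f_0\|^2\le\|\partial f\|^2=\int_0^\infty\frac{r\,dr}{|1-re^{i\theta}|^4}\le\frac{\pi}{s^3}.
\]
For $|I|=j$, put $\Delta_I(r)=w_I(re^{i\theta})-w_I(-r)$. Telescoping and the product rule give
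$\|\Delta_I\|^2\le\pi j^2s^{1-2j}$ and $\|\partial\Delta_I\|^2\le4\pi j^2s^{-1-2j}$.
By \eqref{bessel} and the inequality $\sup|\Delta|^2\le2\|\Delta\|\,\|\partial\Delta\|$,
\begin{equation}\label{ray}
E\|\Delta\|^2\le\pi s\eta,\qquad E\|\partial\Delta\|^2\le4\pi\eta/s,\qquad E\sup|\Delta|^2\le4\pi\eta .
\end{equation}

By \eqref{neg}, \eqref{ray}, $\delta\le1$ and Markov's inequality, each of the bounds
\[
\sup_r|R(-r)-1|\le\tfrac14,\qquad \sup|\Delta|\le\tfrac14,\qquad \|\Delta\|^2\le\theta\delta/64
\]
fails with probability at most $\alpha/6$. When all three hold, $\Re R\ge\frac12$ on the ray, so $\hat\phi_X-\phi_{\Sigma_1}$ is the principal argument of $R(re^{i\theta})$. As $R(-r)$ is real, the modulus of this argument is at most $2|\Im R(re^{i\theta})|\le2|\Delta(r)|$. The lemma follows.
\end{proof}

The next lemma is deterministic. It converts the distance between arguments into a distance between spectra.

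\begin{lemma}\label{lem:stab}
There is an absolute constant $C$ such that, for all $\Sigma_1,\Sigma_2>0$, $\theta\in(0,\pi/2]$ and $\tau>0$,
\[
\rho(\Sigma_1,\Sigma_2)\le\frac{C\sqrt m}{\tau}+9e^{2\theta\tau}\|\phi_{\Sigma_1}-\phi_{\Sigma_2}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $x_a=-\log\lambda_a(\Sigma_1)$ and $y_a=-\log\lambda_a(\Sigma_2)$, and let $F_1(u)=\#\{a:x_a\le u\}$ and $F_2(u)=\#\{a:y_a\le u\}$. The derivative of $-\arg(1-e^{u+i\theta})$ is
\[
P_\theta(u)=\frac{\sin\theta}{2(\cosh u-\cos\theta)},
\]
a multiple of the Poisson kernel of a strip. Hence $\phi_{\Sigma_i}(e^u)=-(P_\theta*F_i)(u)$. The Fourier transform of $P_\theta$ is
\[
\int P_\theta(u)e^{itu}du=\pi\,\frac{\sinh(\pi-\theta)t}{\sinh\pi t}
=\pi e^{-\theta|t|}\,\frac{1-e^{-2(\pi-\theta)|t|}}{1-e^{-2\pi|t|}}\ge e^{-\theta|t|}.
\]
Let $\tilde F_i$ be the convolution of $F_i$ with the probability density proportional to $(\sin(\tau u/4)/u)^4$. This density has second moment $C/\tau^2$, and its Fourier transform vanishes outside $[-\tau,\tau]$. By Plancherel's theorem,
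\begin{equation}\label{planch}
\int(\tilde F_1-\tilde F_2)^2du\le e^{2\theta\tau}\|\phi_{\Sigma_1}-\phi_{\Sigma_2}\|^2 .
\end{equation}

The functions $\tilde F_i$ are continuous and increase strictly from $0$ to $m$. Put
\[
\epsilon_a^2=3\int_{a-1}^a\big\{(\tilde F_1^{-1}(z)-x_a)^2+(\tilde F_2^{-1}(z)-y_a)^2\big\}\,dz .
\]
The quantile coupling minimizes quadratic cost, so $\sum_a\epsilon_a^2\le Cm/\tau^2$.

Suppose $x_a\le y_a$. By monotonicity, $\tilde F_1^{-1}(a-\frac13)\le x_a+\epsilon_a$ and $\tilde F_2^{-1}(a-\frac23)\ge y_a-\epsilon_a$. So for $u$ in the possibly empty interval $\mathcal J_a=(x_a+\epsilon_a,y_a-\epsilon_a)$, the middle third of $[a-1,a]$ lies between $\tilde F_1(u)$ and $\tilde F_2(u)$. If $x_a>y_a$, define $\mathcal J_a$ with the roles reversed. The middle thirds are disjoint, and therefore
\[
(\tilde F_1-\tilde F_2)^2\ge\Big(\frac13\sum_a1_{\mathcal J_a}\Big)^2\ge\frac19\sum_a1_{\mathcal J_a}.
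\]
Since $|x_a-y_a|\le2\epsilon_a+|\mathcal J_a|$, we have $\rho\le2(\sum_a\epsilon_a^2)^{1/2}+\sum_a|\mathcal J_a|$. Now apply \eqref{planch}.
\end{proof}

Together the lemmas give the following guarantee.

\begin{theorem}\label{thm:upper}
Under \eqref{model} and \eqref{cond}, the test of Section \ref{sec:stat} has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $\rho(\Sigma_1,\Sigma_2)\ge C\sqrt\kappa\,\varrho(m,k,n)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:conc}, with probability at least $1-\alpha$,
\[
\big|D_{n_1,n_2}^{1/2}-\|\phi_{\Sigma_1}-\phi_{\Sigma_2}\|\big|\le\tfrac12\sqrt{\theta\delta}.
\]
On this event a true $H_0$ is not rejected. On the same event, failure to reject implies $\|\phi_{\Sigma_1}-\phi_{\Sigma_2}\|^2\le\theta\delta$. Apply Lemma \ref{lem:stab} with $\tau=\Lambda/(8\theta)$. Since $\delta\le1$,
\[
e^{2\theta\tau}\delta=(2m)^{1/4}\delta^{3/4}\le\sqrt{2m}\,e^{-\Lambda/4}\le4\sqrt{2m}/\Lambda .
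\]
Thus $\rho(\Sigma_1,\Sigma_2)\le C\theta\sqrt m/\Lambda$. By $\theta\le\frac\pi2\sin\theta$, \eqref{tuning} and \eqref{delta}, this is at most a constant times $\sqrt\kappa\,\varrho(m,k,n)$.
\end{proof}

\section{Information in the eigenvalues}\label{sec:info}

From now on the data are Wishart. Let $X=\Sigma^{1/2}\Gamma\Gamma'\Sigma^{1/2}$ with $\Sigma=\diag(\lambda)$, where the $\lambda_a$ need not be ordered or distinct. Write the rows of $\Gamma$ as column vectors $g_1,\dots,g_m\in\mathbb R^k$. If $\log\lambda$ moves in the direction $h\in\mathbb R^m$, the score of $X$ is $\frac12\sum_ah_a(|g_a|^2-k)$. The score of the spectrum of $X$ is the conditional expectation of this variable given the spectrum. Its variance is $h'\mathcal I_k(\lambda)h$, where $\mathcal I_k(\lambda)$ is the Fisher information matrix of the spectrum.

The key observation is that many other variables have the same conditional expectation, and some of them have a far smaller variance. They are indexed by the same functions $w_I$ as the expansion in Lemma \ref{lem:expansion}.

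\begin{lemma}\label{lem:score}
Suppose that real numbers $c_I$, $\emptyset\ne I\subset[m]$, satisfy $\sum_Ic_Iw_I=\sum_ah_aw_a$ as rational functions. Then
\[
h'\mathcal I_k(\lambda)h\le\sum_I\beta_{|I|}c_I^2,\qquad \beta_j=\frac{k(k+2)\cdots(k+2j-2)}{2\,(j-1)!}.
\]
\end{lemma}

\begin{proof}
Let $|I|=j$. For a cyclic order $\pi$ of $I$, let $Q_\pi$ be the trace of the product of the $k\times k$ matrices $\Id-g_ag_a'$, $a\in I$, taken in that order. Define
\[
\psi_I=-\frac1{2\,(j-1)!}\sum_\pi Q_\pi .
\]
In particular, $\psi_{\{a\}}=\frac12(|g_a|^2-k)$.

The spectrum of $X$ is the nonzero spectrum of $N=\sum_a\lambda_ag_ag_a'$. Fix a $k\times k$ matrix $T>0$ and tilt the law of $\Gamma$ by $\etr(-TN/2)$. The $g_a$ remain independent and have covariance matrices $(\Id+\lambda_aT)^{-1}$. So $\Id-g_ag_a'$ has tilted mean $w_a(-T)$. These matrices commute, and hence
\[
E\{\psi_I\etr(-TN/2)\}=-\tfrac12\tr w_I(-T)\;E\etr(-TN/2).
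\]
By the hypothesis, $\psi=\sum_Ic_I\psi_I-\sum_ah_a\psi_{\{a\}}$ satisfies $E\{\psi\etr(-TN/2)\}=0$ for all $T>0$. Uniqueness of Laplace transforms gives $E(\psi\mid N)=0$. The score of the spectrum is therefore a conditional expectation of $\sum_Ic_I\psi_I$. The $\psi_I$ are orthogonal, since an index belonging to only one of two sets contributes an independent centered factor. Thus $h'\mathcal I_kh\le\sum_Ic_I^2E\psi_I^2$.

To bound $E\psi_I^2$, give each $a\in I$ two slots, for the row and the column index of $\Id-g_ag_a'$. A cyclic order $\pi$ defines a perfect matching $\mathcal M_\pi$ of the $2j$ slots, which joins the column slot of each element to the row slot of its successor. The entries $(s,t)$ and $(s',t')$ of $\Id-g_ag_a'$ have covariance $1_{s=s',t=t'}+1_{s=t',t=s'}$. Consequently
\[
EQ_\pi Q_{\pi'}=\sum_{S\subset I}k^{\operatorname{cyc}(\mathcal M_\pi,\,\mathcal M_{\pi'}^S)} .
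\]
Here $\mathcal M_{\pi'}^S$ is obtained from $\mathcal M_{\pi'}$ by exchanging the two slots of each $a\in S$, and $\operatorname{cyc}$ counts the cycles in the union of two matchings. The map $(\pi',S)\mapsto\mathcal M_{\pi'}^S$ is at most two-to-one: once we know whether one fixed element lies in $S$, following the matching recovers $\pi'$ and $S$. By Wick's formula, the sum of $k^{\operatorname{cyc}(\mathcal M_\pi,\mathcal M)}$ over all perfect matchings $\mathcal M$ is $E|g_1|^{2j}=k(k+2)\cdots(k+2j-2)$. Hence $E\psi_I^2\le\beta_j$.
\end{proof}

Let $V_k(\lambda)$ be the covariance matrix of $\hat e=(e_j(X)/k^{\underline j})_{j=1}^m$. By Lemma \ref{lem:expansion}, it can be read off from
\[
\operatorname{Cov}\big(\hat\chi(x),\hat\chi(y)\big)=\chi_\Sigma(x)\chi_\Sigma(y)\sum_{j=1}^m v_j(k)\,e_j\big(w_1(x)w_1(y),\dots,w_m(x)w_m(y)\big).
\]
It is invertible, because $X$ has a density and $e_1,\dots,e_m$ are algebraically independent. Let $\nabla e$ be the Jacobian matrix of $(e_j(\lambda))_{j=1}^m$ with respect to $\log\lambda$.

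\begin{theorem}\label{thm:info}
For all $k\ge m\ge1$ and all $\lambda\in(0,\infty)^m$,
\[
(\nabla e)'\,V_k^{-1}\,\nabla e\ \preceq\ \mathcal I_k\ \preceq\ \binom{m+1}{2}(\nabla e)'\,V_{k+2m}^{-1}\,\nabla e .
\]
Moreover, $V_{k+2m}^{-1}\preceq \exp\{2m^2/(k-m+1)\}\,V_k^{-1}$.
\end{theorem}

\begin{proof}
The first inequality is the Cram\'er--Rao bound for the unbiased spectral statistic $\hat e$.

Let $\mathcal A$ be the linear map that sends $(c_I)_{I\neq\emptyset}$ to the coefficients of $(-x)^1,\dots,(-x)^m$ in the polynomial $\chi_\Sigma\sum_Ic_Iw_I$. It does not depend on $k$. Lemma \ref{lem:expansion} gives $V_k=\mathcal A\diag(v_{|I|}(k))\mathcal A'$. By the least-norm formula,
\[
y'V_k^{-1}y=\min\Big\{\sum_I\frac{c_I^2}{v_{|I|}(k)}:\ \mathcal Ac=y\Big\}.
\]
The derivative of $\chi_\Sigma$ in the direction $h$ is $\chi_\Sigma\sum_ah_aw_a$. So for $y=\nabla e\,h$, the constraint $\mathcal Ac=y$ is exactly the hypothesis of Lemma \ref{lem:score}. For $j\le m$ we have $k(k+2)\cdots(k+2j-2)\le(k+2m)^{\underline j}$, and thus $\beta_j\le\binom{j+1}{2}/v_j(k+2m)$. Minimizing over $c$ proves the second inequality. The last claim follows from
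$v_j(k)/v_j(k+2m)=\prod_{i=0}^{j-1}\{1+2m/(k-i)\}$.
\end{proof}

For a simple spectrum, the theorem locates the Cram\'er--Rao bound for each $\log\lambda_a$.

\begin{corollary}\label{cor:CR}
Let the $\lambda_a$ be distinct. For fixed $a$, let $z=(\lambda_b^2/(\lambda_a-\lambda_b)^2)_{b\ne a}$ and $U_a(k)=\sum_{j=0}^{m-1}v_{j+1}(k)\,e_j(z)$. Then
\[
\binom{m+1}{2}^{-1}U_a(k+2m)\le(\mathcal I_k^{-1})_{aa}\le U_a(k).
\]
\end{corollary}

\begin{proof}
Now $\nabla e$ is invertible, and $h=(\nabla e)^{-1}\mathcal Ac$ solves $\sum_ah_aw_a=\sum_Ic_Iw_I$. Comparing residues at $1/\lambda_a$ gives
$h_a=\sum_{I\ni a}c_I\prod_{b\in I\setminus\{a\}}\lambda_b/(\lambda_b-\lambda_a)$.
Hence the $a$th diagonal entry of $\{(\nabla e)'V_k^{-1}\nabla e\}^{-1}$ is $U_a(k)$. Invert the inequalities of Theorem \ref{thm:info}.
\end{proof}

\section{Power of spectral tests}\label{sec:power}

In this section we show that no spectral test improves on the rate of Theorem \ref{thm:upper}.

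\begin{theorem}\label{thm:minimax}
For all $k\ge m\ge1$ and $n_1,n_2\ge1$,
\[
\rho^*\ge c\,\varrho(m,k,n).
\]
If $n\ge4C_0\,\Xi(m/k)$, then also $\rho^*\le C\varrho(m,k,n)$.
\end{theorem}

The condition on $n$ holds for all $n\ge1$ if $k\ge Cm$, for $n\ge C$ if $k\ge2m$, and for $n\ge Cm^4$ in every case.

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, let $\lambda(t)$, $0\le t\le\pi$, be a smooth path of spectra, and put $h(t)=\frac{d}{dt}\log\lambda(t)$. Give the sample of size $n$ the spectrum $\lambda(t)$, and the other sample the spectrum $\lambda(0)$. For a spectral test $\varphi$, the derivative of $E_t\varphi$ is the covariance of $\varphi$ with a sum of $n$ independent scores. Since $\Var\varphi\le\frac14$,
\begin{equation}\label{path}
E_\pi\varphi\le E_0\varphi+\frac12\int_0^\pi\big\{n\,h(t)'\mathcal I_k(\lambda(t))h(t)\big\}^{1/2}dt .
\end{equation}

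Let $1\le K\le m$, $B=\lfloor m/K\rfloor$ and $0<L\le\frac12$. The spectrum $\lambda(t)$ consists of $B$ copies of each of
\[
d_i(t)=1+L\cos\frac{2\pi i+t}{K},\qquad i=1,\dots,K,
\]
and of $m-BK$ eigenvalues equal to $2$. With $T_K$ the Chebyshev polynomial,
\[
\prod_{i=1}^K(y-d_i(t))=2^{1-K}L^K\Big\{T_K\Big(\frac{y-1}{L}\Big)-\cos t\Big\}.
\]
Thus $e_1(d),\dots,e_{K-1}(d)$ do not depend on $t$. As $e_K(d)\ge2^{-K}$, the derivative $u=\frac{d}{dt}\log e_K(d)$ satisfies $|u|\le2L^K\sin t$.

Call $I$ a transversal if it consists of one copy of each $d_i$. There are $B^K$ transversals, and for every one of them
\[
\sum_ah_aw_a=B\,\frac{d}{dt}\log\prod_{i=1}^K(1-xd_i)=Bu\,w_I .
\]
We may therefore apply Lemma \ref{lem:score} with $c_I=B^{1-K}u$ on transversals and $c_I=0$ elsewhere. Using $\beta_K\le\frac K2(3ek/K)^K$, $B\ge m/(2K)$ and $B^2K\le m^2$, we obtain
\[
h'\mathcal I_kh\le B^{2-K}\beta_Ku^2\le2m^2\Big(\frac{6ekL^2}{m}\Big)^K\sin^2t .
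\]
Choose $c_1=(1-2\alpha)/6$ and
\[
K=\min\{m,\lceil\log(2mn)\rceil\},\qquad L=c_1\sqrt{m/k}\,(nm^2)^{-1/(2K)} .
\]
If $\varphi$ has level $\alpha$, then \eqref{path} gives
$E_\pi\varphi\le\alpha+\sqrt2\,(6ec_1^2)^{K/2}\le\alpha+\sqrt{12e}\,c_1<1-\alpha$.
So $\rho^*$ is at least the distance between the two ends of the path.

As $t$ goes from $0$ to $\pi$, the $i$th largest root of $T_K-\cos t$ crosses the whole interval $[\cos(i\pi/K),\cos((i-1)\pi/K)]$. The absolute displacements of the ordered $d_i$ therefore sum to $2L$. Since $d_i\le\frac32$, the Cauchy--Schwarz inequality gives
\[
\rho^*\ge\frac23\cdot2L\sqrt{\frac BK}\ge\frac{L\sqrt m}{2K}=\frac{c_1}{2\sqrt k}\cdot\frac mK\cdot(nm^2)^{-1/(2K)} .
\]
Finally, $m/K\ge\frac14\{1+m/\log(2mn)\}$. Also $(nm^2)^{-1/(2K)}\ge e^{-1}n^{-1/(2m)}$, both when $K=m$ and when $K\ge\log(2mn)$.
\end{proof}

The lower bound persists if one of the two spectra is known, since the larger sample played no role in the proof. The next corollary measures the cost of discarding the eigenvectors.

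\begin{corollary}\label{cor:exp}
Fix $\varepsilon>0$, let $k=2m$ and $n_1=n_2=n$, and let $m$ be sufficiently large. The smallest $n$ for which some spectral test of level $\alpha$ has power $1-\alpha$ against all alternatives with $\rho\ge\varepsilon$ satisfies
\[
e^{c\sqrt m/\varepsilon}\le n\le e^{C\sqrt m/\varepsilon}.
\]
For identically distributed observations within each sample, a test that is not spectral achieves the same with $n\le Cm/(\varepsilon\log m)^2$.
\end{corollary}

\begin{proof}
For $\log n\le m$, the rate $\varrho(m,2m,n)$ is of order $\sqrt m/\log(2mn)$. This gives the first claim. For the second, add up the matrices in each sample. The sums have laws $W_m(nk,\Sigma_i)$. Once $nk\ge Cm$, Theorem \ref{thm:upper} with $(k,n)$ replaced by $(nk,1)$ detects $\rho\ge Cm/(\sqrt{nk}\log2m)$.
\end{proof}

These lower bounds apply to the Hankel test, whatever its order $\nu$ or calibration. In fixed dimension that test turns out to lose nothing further. Its statistic is the squared $L^2(W)$ distance between the two sample means of $J_\nu(\cdot,X)$, where $W$ is a Wishart probability measure and $\nu>(m-2)/2$. We use the facts \cite{HR,LM} that $|J_\nu(T,X)|\le1$ for $T,X>0$ and that
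\begin{equation}\label{kernel}
\int J_\nu(T,X)J_\nu(T,Y)\,dW(T)=\etr(-X-Y)\sum_\sigma a_\sigma C_\sigma(X)C_\sigma(Y).
\end{equation}
The sum is the zonal series of $J_\nu(-X,Y)$, all $a_\sigma$ are positive, and $C_{(1^j)}$ is a positive multiple of $e_j$ \cite[Chapter 7]{muirhead}. We calibrate the test by permutation. This has level at most $\alpha$, because the spectra are exchangeable under $H_0$.

\begin{theorem}\label{thm:local}
Fix $k\ge m$ and $\Sigma_0>0$, and let $p$ be the largest multiplicity of an eigenvalue of $\Sigma_0$. There are a neighbourhood $\mathcal U$ of its spectrum and constants $c,C$, depending on $\alpha,m,k,\nu,\Sigma_0$, with the following properties for pairs of spectra in $\mathcal U$. The Hankel test has power at least $1-\alpha$ whenever $\rho\ge Cn^{-1/(2p)}$. No spectral test of level $\alpha$ has this power against all pairs with $\rho\ge cn^{-1/(2p)}$.
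\end{theorem}

\begin{proof}
For the lower bound, replace the $p$-fold eigenvalue $\lambda_0$ by $\lambda_0d_1(t),\dots,\lambda_0d_p(t)$ with $K=p$, and keep the others fixed. Lemma \ref{lem:score} gives $h'\mathcal I_kh\le4\beta_pL^{2p}$. For small $L$, the ends of the path are at distance at least $cL$. Take $L$ to be a small multiple of $n^{-1/(2p)}$ and apply \eqref{path}.

For the upper bound, put
\[
f_j(\Sigma)=E\{\etr(-X)e_j(X)\}=k^{\underline j}\det(\Id+2\Sigma)^{-k/2}\,e_j\big(\Sigma(\Id+2\Sigma)^{-1}\big),\qquad0\le j\le m .
\]
Keeping only the partitions $(1^j)$ in \eqref{kernel}, we see that the $L^2(W)$ distance $H$ between the two population transforms is at least $c|f(\Sigma_1)-f(\Sigma_2)|$. The numbers $f_j/(k^{\underline j}f_0)$ are the coefficients of $(-x)^j$ in $\tilde\chi(x)=\chi_\Sigma(x-2)/\chi_\Sigma(-2)$, and $\chi_\Sigma(x)=\tilde\chi(x+2)/\tilde\chi(2)$. So the coefficients of $\chi_\Sigma$ are smooth functions of $f$ near $f(\Sigma_0)$.

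By the implicit function theorem, near $\Sigma_0$ the characteristic polynomial factors smoothly into monic polynomials of degree at most $p$, one for each distinct eigenvalue of $\Sigma_0$. By Ostrowski's theorem \cite[Chapter VIII]{bhatia}, the roots of a monic polynomial of degree $p'$ with bounded coefficients, optimally matched, are H\"older continuous with exponent $1/p'$. Hence $\rho\le CH^{1/p}$ on a small enough $\mathcal U$.

Since $|J_\nu|\le1$, the difference of the empirical transforms has mean squared error at most $2/n$. The permutation mean of the statistic is at most $4/n$, so the test rejects whenever the statistic exceeds $4/(\alpha n)$. By Markov's inequality, the power is at least $1-\alpha$ once $H\ge Cn^{-1/2}$.
\end{proof}

\section{Examples}\label{sec:examples}

The financial applications in \cite{LM} concern two cryptocurrencies and three stocks. In these dimensions the optimal rates are $n^{-1/4}$ and $n^{-1/6}$. At such rates, halving the detectable distance takes $16$ and $64$ times as many matrices. For $m=2$ the source of the loss is visible in Corollary \ref{cor:CR}, where
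\[
U_1(k)=\frac2k+\frac{6}{k(k-1)}\cdot\frac{\lambda_2^2}{(\lambda_1-\lambda_2)^2}.
\]
The first term is the Cram\'er--Rao bound when the whole matrix is observed. The second diverges as the eigenvalues approach each other.

In high dimension the loss is not confined to nearly repeated eigenvalues. Take the equally spaced spectrum $\lambda_a=1+a/m$. Then for every $a$ and all $k\ge m$, with an absolute constant $C$,
\begin{equation}\label{equi}
\frac{1}{3m^2}\,e^{m^2/(3k)}\le k\,(\mathcal I_k^{-1})_{aa}\le 2e\cdot e^{Cm^2/k}.
\end{equation}
To see this, note that $m^2/(a-b)^2\le z_b\le4m^2/(a-b)^2$. The $j$ indices nearest to $a$ give $e_j(z)\ge m^{2j}/(j!)^2$. With $k'=k+2m\in[3m,3k]$,
\[
U_a(k')\ge\frac2{k'}\sum_{j<m}\frac{(m^2/k')^j}{j!}\ge\frac{4}{3k'}\,e^{m^2/k'},
\]
by Markov's inequality for a Poisson variable of mean $m^2/k'\le m/3$. In the other direction, the product formula for $\sinh$ gives $e_j(z)\le y^{-j}\prod_b(1+yz_b)\le y^{-j}e^{4\pi m\sqrt y}$ for $y>0$. Taking $y=j^2/m^2$ yields $e_j(z)\le(e^{4\pi}m^2)^j/(j!)^2$. Also $v_{j+1}(k)\le2\cdot3^jj!\,(e/k)^{j+1}$. Summing over $j$ and applying Corollary \ref{cor:CR} proves \eqref{equi}.

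For an individual eigenvalue of this regular spectrum, the efficiency of the best spectral procedure is thus bounded below when $k$ is at least of order $m^2$. It is exponentially small in $m$ when $k$ is of order $m$.

\section*{Conclusion}

The decay of power with dimension observed for the Hankel test is shared by every test that reduces each matrix to its eigenvalues. For Wishart samples its order is given by \eqref{rate}, and a test based on averaged characteristic polynomials attains it. When the eigenvectors are stable within a sample, adding the matrices before taking eigenvalues can save an exponential factor in the sample size. When they change arbitrarily, the cost cannot be avoided.

The constants have not been optimized, the critical value of Section \ref{sec:stat} is conservative, and we report no simulations. Singular matrices ($k<m$) and serially dependent samples are not covered. We also do not know whether the shift from $k$ to $k+2m$ in Theorem \ref{thm:info} can be removed.

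\end{document}
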